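# The smallest detectable embedded cluster in asymmetric Laplace cluster-weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

The shifted asymmetric Laplace cluster-weighted model (SALCWM) and its contaminated extension (cSALCWM) are designed to uncover groups in skewed regression data. We determine how small a group can be before no method can reliably tell that it exists. The group is assumed to be embedded: its mode avoids the singularities of the other clusters, and its tails are light enough relative to theirs. The numbers $d_X$ of covariates and $d_Y$ of responses are fixed. For $d=\max(d_X,d_Y)\ge4$, we find the critical mixing weight, with its exact constant, as the sample size $n$ grows. It corresponds to $n^{2/d}$ observations up to an explicit power of $\log n$. At this weight the Kullback–Leibler information of the sample is asymptotic to $N\log n$, where $N=1$ if $d_X>d_Y$, $N=1+d_X$ if $d_X<d_Y$, $N=3$ if $d_X=d_Y\ge5$, and $N=(3+\sqrt6)/2$ if $d_X=d_Y=4$. At any smaller multiple of the critical weight, every test of vanishing level has vanishing average power, even if only the group's mode and regression coefficients are unknown. At any larger multiple, a single test is consistent, given only a compact set containing the parameters of the other clusters.

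**Keywords:** cluster-weighted models, contiguity, detection boundary, shifted asymmetric Laplace

## 1. Introduction

A cluster-weighted model (CWM; Gershenfeld, 1997) gives each cluster its own regression and its own covariate distribution. Otto et al. (2025) take both ingredients from the shifted asymmetric Laplace (SAL) family of Franczak et al. (2014), or from its contaminated version (cSAL; Morris et al., 2019). They choose the number of clusters by the BIC, and their simulations show that small groups of points far from the bulk of the data can be flagged. This leaves open how much any procedure could achieve when a small group lies inside the bulk.

The answer is governed by the pole of the multivariate SAL density. This pole is usually treated as an obstacle, since it makes the likelihood infinite (Franczak et al., 2014; Fang et al., 2023; Otto et al., 2025). Poles are also known to help in estimating a location (Ibragimov and Has'minskii, 1981; Podgórski and Wallin, 2015). A component of the SALCWM has two singularities, one at the covariate mode and one along the regression plane, and they cost different amounts to locate.

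The detection of rare mixture components has been studied by Ingster (1997), Donoho and Jin (2004) and, for unknown univariate Gaussian or Laplace locations, Laurent et al. (2016). The closest general results are those of Cai and Wu (2014) and Kotekal (2021), which determine the *exponent* of the critical weight for a specified null and alternative. For a fully known cluster, the Hellinger criterion of Cai and Wu leads to the exponent found below. The resulting size $n^{2/d}$ is also the natural scale for a two-dimensional surface hidden in $d$-dimensional clutter (Arias-Castro, 2011). Exponents do not register the cost of searching for the cluster. Sharp search costs are known for other alternatives, such as rectangles (Walther, 2010), but to our knowledge not for the present ones.

For embedded clusters (Section 3.1) and $d\ge4$, we prove:

1. a lower bound on the detectable weight, with its logarithmic factor and exact constant, that applies to all tests;
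2. a matching upper bound, by a test that knows neither the cluster nor, beyond a compact parameter set, the background;
3. a variational formula for the constant, which shows how the two singularities interact.

The lower bound adapts the multiscale truncated second moment used by Berestycki (2017) for the Gaussian multiplicative chaos of Kahane (1985). Links between such martingales and the detectability of a random signal appear in Arias-Castro et al. (2008) and Shamov (2016). The optimization over scales resembles that in the generalized random energy model of Derrida (1985).

Section 2 collects the facts needed about the model, and Section 3 states the main results. Section 4 derives the constant, and Section 5 constructs the test. Section 6 specializes the results to the dimensions of the application in Otto et al. (2025), and Section 7 discusses limitations. Proofs are in Appendix A.

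## 2. Required background

### 2.1. The contaminated shifted asymmetric Laplace distribution

The $m$-variate SAL and cSAL densities with mode $0$ are
$$f_{\rm SAL}(w;\Sigma,\alpha)=\int_0^\infty e^{-t}f_{\rm N}(w;t\alpha,t\Sigma)\,dt,$$
$$f(w)=(1-\delta)f_{\rm SAL}(w;\Sigma,\alpha)+\delta f_{\rm SAL}(w;\eta\Sigma,\sqrt\eta\,\alpha),$$
where $f_{\rm N}$ is the normal density. We call $(\Sigma,\alpha,\delta,\eta)$ the *shape*. We take $\Sigma$ positive definite, $\delta\in[0,1)$ and $\eta\ge1$, so the SAL is included. The following facts come from the integral above and its Bessel form (Kotz et al., 2001).

**(F1)** For $w\neq0$, $f$ is positive and smooth in $w$ and the shape. For large $|w|$ it lies between two decaying exponentials. Its univariate marginals have bounded densities.

**(F2)** Locally uniformly in the shape, $|\nabla_w\log f|\le C(1+|w|^{-1})$ and $|\nabla_{\rm shape}\log f|\le Ce^{C|w|}$.

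**(F3)** At $0$, $f$ has a concave kink if $m=1$ and a logarithmic pole if $m=2$. If $m\ge3$, then $f(w)\sim\kappa(w)$ as $w\to0$, where
$$\kappa(w)=\frac{\omega\,\Gamma(m/2-1)}{2\pi^{m/2}|\Sigma|^{1/2}}\,(w^\top\Sigma^{-1}w)^{1-m/2},\qquad \omega=1-\delta+\frac\delta\eta .$$

For $m\ge3$, put
$$B=\frac{\pi^{m/2}}{\Gamma(m/2+1)}\left(\frac{\omega\,\Gamma(m/2-1)}{2\pi^{m/2}}\right)^{m/(m-2)}|\Sigma|^{-1/(m-2)}.$$
Polar coordinates give
$$\operatorname{Leb}\{\kappa>x\}=Bx^{-m/(m-2)},\qquad \int_{r_1<|w|<r_2}\kappa^{m/(m-2)}=mB\log(r_2/r_1).\tag{1}$$

### 2.2. The cluster-weighted model

Let $z=(x,y)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$, with $d_X,d_Y\ge1$, and let $x^*=(1,x)$. A cluster has density
$$q_\psi(z)=f_X(u)f_Y(v),\qquad u=x-\mu,\quad v=y-\beta^\top x^*,$$
where $f_X$ and $f_Y$ are cSAL densities. The parameter $\psi$ consists of the *position* $\xi=(\mu,\beta)$ and the two shapes. The cSALCWM is $p_\theta=\sum_{g=1}^G\pi_gq_{\psi_g}$, with all $\pi_g>0$. It is smooth off its *singular set*
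$$\bigcup_g\big(\{x=\mu_g\}\cup\{y=\beta_g^\top x^*\}\big).$$
As $\zeta\downarrow0$, the complement of the singular set is exhausted by
$$D(\theta,\zeta)=\{z:\ |z|\le1/\zeta,\ |x-\mu_g|\ge\zeta,\ |y-\beta_g^\top x^*|\ge\zeta\ \text{ for all }g\}.$$

## 3. Detection of a rare cluster

### 3.1. Embedded clusters

Given $n$ independent observations, we test whether their density is the background $p=p_\theta$ or the $(G+1)$-component model
$$(1-\varepsilon_n)p+\varepsilon_nq,\qquad q=q_\psi.\tag{2}$$
The map $z\mapsto(u,v)$ attached to $\psi$ has unit Jacobian, and we write $p(u,v)$ for the background in these coordinates. We call $\psi$ *embedded* in $\theta$ if:

**(E1)** $\mu\ne\mu_g$ and $\beta^\top\mu^*\ne\beta_g^\top\mu^*$ for all $g$, where $\mu^*=(1,\mu)$;

**(E2)** for some $c>0$ and $\rho'>\rho>0$, we have $p(u,v)\ge ce^{-2\rho(|u|+|v|)}$ everywhere, while $f_X(w)$ and $f_Y(w)$ are $O(e^{-\rho'|w|})$ as $|w|\to\infty$.

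Condition (E1) holds for almost every position. Condition (E2) prevents the cluster from revealing itself through remote observations. By (F1), any cluster satisfies it after each pair $(\Sigma,\alpha)$ is replaced by $(\sigma^2\Sigma,\sigma\alpha)$ with $\sigma$ small enough.

Put $F_X(w)=f_X(w)e^{\rho|w|}$ and $F_Y(w)=f_Y(w)e^{\rho|w|}$. These functions have the same poles as $f_X,f_Y$ and decay exponentially. Since $2(b-1)\le b$ for $b\le2$,
$$q^bp^{1-b}\le C\{F_X(u)F_Y(v)\}^b,\qquad1\le b\le2.\tag{3}$$
After a slight increase of $\rho$, conditions (E1), (E2) and (3) hold uniformly over a small ball of positions.

### 3.2. The critical weight

Suppose that $d=\max(d_X,d_Y)\ge4$, and put $a=d/(d-2)$. Let $B_X,B_Y$ be the constants $B$ of $f_X,f_Y$. Define
$$A=\begin{cases}B_X\int f_Y(v)^a\,p(0,v)^{1-a}\,dv,&d_X>d_Y,\\ B_Y\int f_X(u)^a\,p(u,0)^{1-a}\,du,&d_X<d_Y,\\ B_XB_Y\,p(0,0)^{1-a},&d_X=d_Y,\end{cases}
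\qquad
N=\begin{cases}1,&d_X>d_Y,\\1+d_X,&d_X<d_Y,\\3,&d_X=d_Y\ge5,\\(3+\sqrt6)/2,&d_X=d_Y=4.\end{cases}$$
For an embedded cluster, the two integrands are dominated by the integrable functions $CF_Y^a$ and $CF_X^a$, respectively. Hence $A$ is finite, positive and continuous in $\xi$. For $d\ge5$, let
$$\Phi=\int_0^\infty x^{-a}\log(1+x)\,dx=\frac{\pi(d-2)}{2\sin\{2\pi/(d-2)\}}.$$

**Table 1.** The critical weight $\varepsilon_n^*=\varepsilon_n^*(\theta,\psi)$.

| | $d_X\ne d_Y$ | $d_X=d_Y$ |
|---|---|---|
| $d=4$ | $\left(\dfrac{2N}{An}\right)^{1/2}$ | $\left(\dfrac{4N}{An\log n}\right)^{1/2}$ |
| $d\ge5$ | $\left(\dfrac{N\log n}{\Phi An}\right)^{1-2/d}$ | $\left(\dfrac{N}{\Phi An}\right)^{1-2/d}$ |

**Proposition 1 (lower bound).** *Let $d\ge4$, let $\psi$ be embedded in $\theta$, and let $\varepsilon_n=\tau\varepsilon_n^*(\theta,\psi)$ with $0<\tau<1$. Let $\mathcal V$ be any sufficiently small ball centred at the position of $\psi$. Write $P_n$ for the law of the sample under $p_\theta$. Write $\bar P_n$ for its law under (2) when the position is drawn uniformly from $\mathcal V$, all other parameters being fixed.*

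*Then $\bar P_n$ is contiguous to $P_n$: every sequence of tests whose level tends to $0$ has average power over $\mathcal V$ tending to $0$. Unless $d=4$ and $d_X\ne d_Y$, we have moreover $\|\bar P_n-P_n\|_{\rm TV}\to0$.*

*Proof.* See Appendix A.1. ∎

**Proposition 2 (upper bound).** *Let $d\ge4$, and let $\Theta$ be a compact set of $G$-component parameters. There is a sequence of tests, depending only on $\Theta$, whose level tends to $0$ uniformly over $\Theta$, and whose power against (2) tends to $1$ for every $\theta\in\Theta$, every $\psi$ embedded in $\theta$, and $\varepsilon_n=\tau\varepsilon_n^*(\theta,\psi)$ with any fixed $\tau>1$.*

*Proof.* The test is constructed in Section 5 and analysed in Appendix A.2. ∎

Thus ignorance of the background, the shapes and the weight does not affect even the leading constant. No identifiability assumption is used.

The exception in Proposition 1 is necessary. In that case $\varepsilon_n\asymp n^{-1/2}$, so counting the observations in a suitable fixed set gives nontrivial power at a fixed level.

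### 3.3. Comparison with low-dimensional and Gaussian clusters

If $\int q^2/p<\infty$, the likelihood ratio of the sample has null second moment $\{1+\varepsilon_n^2(\int q^2/p-1)\}^n$. No weight of order $n^{-1/2}$ is then consistently detectable, even when $q$ is known. By (3), this covers embedded clusters with $d\le3$. It also covers a Gaussian $q$ in every dimension.

For embedded cSAL clusters, four is therefore the first value of $d$ at which a finite multiple of $\sqrt n$ observations suffices. Beyond it, the required number is polynomially smaller. The exponent depends on the larger of $d_X$ and $d_Y$, not on their sum.

## 4. Information across scales

Let $h=\varepsilon_nq/p$ and $\lambda_0=(a-1)/2$. For $0<\lambda\le\lambda_0$, define
$$\varphi_\lambda(x)=\frac{(1+x)^{1+\lambda}-1-(1+\lambda)x}{\lambda},\qquad \varphi_0(x)=(1+x)\log(1+x)-x.$$
The information in a region $R$ is $I_\lambda(R)=n\int_R\varphi_\lambda(h)\,p$, and $I_\lambda$ denotes its value on the whole space. With $L=(\log n)/d$, the *scales* of a point are
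$$s=L^{-1}\log(1/|u|),\qquad t=L^{-1}\log(1/|v|).$$

**Table 2.** The probability measure $\nu$ on the $(s,t)$-plane.

| | $d_X>d_Y$ | $d_X<d_Y$ | $d_X=d_Y$ |
|---|---|---|---|
| $d=4$ | uniform on $[0,1]\times\{0\}$ | uniform on $\{0\}\times[0,1]$ | uniform on $\{s,t\ge0,\ s+t\le1\}$ |
| $d\ge5$ | point mass at $(1,0)$ | point mass at $(0,1)$ | uniform on $\{s,t\ge0,\ s+t=1\}$ |

**Proposition 3.** *Let $d\ge4$, let $\psi$ be embedded, and let $\varepsilon_n=(\tau+o(1))\varepsilon_n^*$ with $\tau>0$. For $0\le\lambda\le\lambda_0$, the finite measures*
$$E\mapsto I_\lambda(\{z:(s,t)\in E\})/\log n$$
*converge weakly, total masses included, to $c_\lambda\tau^aN\nu$. Here $c_0=1$ and $c_\lambda\to1$ as $\lambda\to0$. The limit is unchanged if the integrals are restricted to $D(\theta,\zeta_n)$, for any $\zeta_n\to0$.*

*Proof.* See Appendix A.3. ∎

Direct calculation gives
$$\frac{I_0}n=(1+\varepsilon_n)\,\mathrm{KL}\Big(\frac{p+\varepsilon_nq}{1+\varepsilon_n}\,\Big\|\,p\Big)+\varphi_0(\varepsilon_n).$$
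Since $n\varphi_0(\varepsilon_n)=O(1)$, the Kullback–Leibler information of the sample in (2) is asymptotic to $\tau^aN\log n$.

To use the information at fine scales, a test must find the position accurately. For $k=(k_1,k_2,k_3)\in[0,\infty)^3$, let
$$S(k)=\{(s,t):s\le k_1,\ t\le k_2,\ t-s\le k_3\},\qquad H(k)=d_Xk_1+d_Yk_2+d_Xd_Yk_3.$$
The scales in $S(k)$ are resolved once the covariate mode, the regression value at that mode, and the slopes are known to accuracies $e^{-Lk_1}$, $e^{-Lk_2}$ and $e^{-Lk_3}$. There are about $n^{H(k)/d}$ candidate positions at this resolution. The constant $N$ is the smallest ratio of search cost to the share of information obtained.

**Proposition 4.** *For $d\ge4$ and all $k\in[0,\infty)^3$, we have $N\nu(S(k))\le H(k)/d$. Equality holds at some $k^\circ\ne0$.*

*Proof.* See Appendix A.4. ∎

For $d_X=d_Y\ge5$, the optimum is $k^\circ=(1,\frac12,0)$. The optimal test therefore discards half of the information, because using that half would require a search over $d^2$ slopes.

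## 5. A test attaining the bound

We construct one test for each $\gamma\in(0,1)$; these are combined at the end of Appendix A.2. The difficulty is that $\varepsilon_n$ can be far smaller than the error in estimating the background. We avoid the need for an accurate estimate by filtering out smooth functions.

Put $c_*=\gamma/(8d)$ and $w_n=n^{-c_*/(d_X+d_Y)}$, and fix an integer $m$ with $w_n^m\le1/n$. Let $\mathcal K$ be a bounded even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m-1$. Write $\mathcal K_n$ for its rescaling to bandwidth $w_n$.

### 5.1. Removing the singularities of the background

From the first $n_0=\lfloor n^{1/4}\rfloor$ observations, compute a minimum Kolmogorov distance estimate $\hat\theta\in\Theta$. Set $\hat D=D(\hat\theta,3\zeta_n)$, where $\zeta_n\to0$ slowly, as specified in Appendix A.2.

### 5.2. The statistic

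Let
$$O=\operatorname{int}S\big(k^\circ+(\gamma,\gamma,\gamma)\big)\cap\{s+t>\gamma\}.$$
For a candidate $(\theta',\psi',\varepsilon')$, let $(s',t')$ be the scales attached to $\psi'$, and define
$$h'=\frac{\varepsilon'q_{\psi'}}{p_{\theta'}}\,\mathbf 1\{z\in\hat D,\ (s',t')\in O\},\qquad \bar h'=\mathcal K_n*h'.$$
Let $\Pi$ be a prior under which $(\theta',\psi')$ has a fixed positive continuous density on the parameter space and, independently, $\log\varepsilon'$ is uniform on $[-\log n,0]$. The test rejects when $U_n>\log n$, where
$$U_n=\int\mathbf 1\Big\{\int h'\,dz\le n^{-1/2-2c_*}\Big\}\prod_{i>n_0}\big\{1+h'(z_i)-\bar h'(z_i)\big\}\,d\Pi.\tag{4}$$

## 6. Application

The analysis of the Australian Institute of Sport data by Otto et al. (2025) has $d_X=4$ and $d_Y=2$, so it lies at the critical dimension. Here $N=1$ and $B_X=\omega_X^2/(8\pi^2|\Sigma_X|^{1/2})$. The critical expected size of an embedded cluster is
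$$n\varepsilon_n^*=\frac{4\pi\,|\Sigma_X|^{1/4}}{1-\delta_X+\delta_X/\eta_X}\left(\int\frac{f_Y(v)^2}{p(0,v)}\,dv\right)^{-1/2}\sqrt n.$$
The covariate skewness of the cluster does not appear. Leverage points enter only through the first denominator: for detection, each counts as $1/\eta_X$ of a typical point.

In these dimensions an additional cSALCWM component has 38 parameters, so the BIC penalizes its log-likelihood by $19\log n$. The Kullback–Leibler information reaches this value only at $\sqrt{19}\approx4.4$ times the critical weight. This is an asymptotic comparison with the penalty. It is not a statement about the fitted BIC, which depends on how the infinite likelihood is handled, or about the sample of 202 athletes.

## 7. Discussion

For embedded clusters with $d\ge4$, Table 1 marks the limit of any improvement in the ability of the SALCWM or cSALCWM to detect a rare group. The limit depends on the division of the variables into responses and covariates, through both the exponent and the constant $N$.

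The results are asymptotic in fixed dimension, and the power statement is pointwise in the cluster. The statistic (4) establishes attainability, and we make no claim that it is convenient to compute. We have not treated the boundary case $\tau=1$, or clusters that violate (E1) or (E2). For $d=4$ and $d_X\ne d_Y$, the proof suggests that the likelihood ratio in Proposition 1 converges to the total mass of a Gaussian multiplicative chaos. We have proved only contiguity in that case.

## Appendix A. Proofs

Appendices A.3 and A.4 do not depend on A.1 or A.2. Throughout, $\varepsilon_n=n^{-1/a+o(1)}$ and $\varepsilon_n=O(n^{-1/2})$.

### A.1. Proof of Proposition 1

**Step 1: Poissonization.** Fix $\sigma>1$ with $\tau\sigma^{1/a}<1$, and put $n'=\lceil\sigma n\rceil$ and $\varepsilon'=\varepsilon_n/(1-\varepsilon_n)$. A Poisson process of intensity $n'p$, or $n'(p+\varepsilon'q)$, has at least $n$ points with probability tending to one. On that event, $n$ randomly chosen points form a sample from $p$, or from (2). Also $\varepsilon'=(\tau\sigma^{1/a}+o(1))\varepsilon^*_{n'}$.

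After renaming, it therefore suffices to treat Poisson processes with intensities $np$ (law $P_0$) and $n(p+\varepsilon_nq_\xi)$ (law $P_\xi$), where $\varepsilon_n/\varepsilon_n^*$ has a limit below one. By continuity of $A$, we may take $\mathcal V$ and $\iota>0$ so small that, for all $\xi\in\mathcal V$,
$$\varepsilon_n=(\tau_\xi+o(1))\varepsilon_n^*(\xi),\qquad\tau_\xi^a\le1-4\iota.$$

For $g\ge0$ with $\int gp<\infty$, let $\Lambda[g]=e^{-n\int gp}\prod_i(1+g(z_i))$. Then $dP_\xi/dP_0=\Lambda[h_\xi]$, where $h_\xi=\varepsilon_nq_\xi/p$. The exponential formula for Poisson processes gives
$$E_0\big(\Lambda[g]\Lambda[g']\big)=\exp\Big(n\int gg'p\Big),\qquad E_\xi\big(\Lambda[h_\xi\mathbf 1_R]^\lambda\big)=e^{\lambda I_\lambda(R)}.\tag{A.1}$$

**Step 2: information at a given resolution.** Define
$$R_\xi(k)=\{|u|\ge e^{-k_1},\ |v|\ge e^{-k_2},\ |v|\ge e^{-k_3}|u|\}=\{(s,t)\in S(k/L)\}.$$
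Fix $\lambda\in(0,\lambda_0]$ with $c_\lambda(1-4\iota)<1-3\iota$. We claim that, for each $\xi\in\mathcal V$ and all large $n$,
$$I_\lambda(R_\xi(k))\le(1-3\iota)H(k)+C_\xi\qquad\text{for all }k\in[0,\infty)^3.\tag{A.2}$$

First consider $H(k)\ge c\log n$, for any fixed $c>0$. Suppose that $I_\lambda(R_\xi(k_n))>(1-3\iota)H(k_n)$ along a subsequence in this range. Since $I_\lambda=O(\log n)$, we may assume that $k_n/L\to\bar k\ne0$. Apply the portmanteau theorem to the closed sets $S(\bar k+(r,r,r))$ and let $r\downarrow0$. Propositions 3 and 4 give
$$\limsup\frac{I_\lambda(R_\xi(k_n))}{\log n}\le c_\lambda\tau_\xi^aN\nu(S(\bar k))<(1-3\iota)\frac{H(\bar k)}d.$$
This contradicts $H(k_n)/\log n\to H(\bar k)/d$.

Now let $H(k)\le c\log n$, with $c$ small. We use $\varphi_\lambda(x)\le(1+\lambda)x^2/2$ and (3).

- If $d\ge5$, the information is at most $Cn\varepsilon_n^2e^{d(k_1+k_2)}\le n^{4/d-1+dc+o(1)}$, which tends to $0$.
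- If $d_X=d_Y=4$, it is at most $C(1+k_1)(1+k_2)/\log n\le C'cH(k)+C'$.
- If $d_X=4>d_Y$, then $c_\lambda=1+\lambda$, and (A.7) below bounds it by $c_\lambda\tau_\xi^2N(4+o(1))k_1$ as $k_1\to\infty$. Here $4Nk_1\le H(k)$.
- If $d_Y=4>d_X$, put $j=\min(k_2,k_3)$, so that $R_\xi(k)\subset\{|v|\ge e^{-j}\min(1,|u|)\}$. The part with $|v|\ge e^{-j}$ is bounded as in the previous case, and $4Nj\le H(k)$. The rest contributes at most $C\int F_X(u)^2\log_+(1/|u|)\,du<\infty$.

This proves (A.2).

**Step 3: overlap of two positions.** Let $(u,v)$ and $(u',v')$ be the coordinates attached to $\xi$ and $\xi'$. Then
$$u'=u-\Delta_1,\qquad v'=v-\Delta_2-\Delta_3u,\tag{A.3}$$
where $\Delta_1=\mu'-\mu$, $\Delta_2=(\beta'-\beta)^\top\mu^*$, and $\Delta_3$ is the difference of the slope matrices. We use the operator norm for $\Delta_3$ and take $\mathcal V$ so small that all $|\Delta_i|\le1$.

Almost every pair has a *type* $k\in\{0,1,\dots\}^3$, defined by $e^{-k_i-1}<|\Delta_i|\le e^{-k_i}$. For fixed $\xi$, the map $\xi'\mapsto\Delta$ preserves Lebesgue measure. Two independent uniform positions therefore have type $k$ with probability at most $Ce^{-H(k)}$.

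Fix $\gamma\in(0,1/20]$ with $(1-3\iota)\{1+20\gamma H(1,1,1)\}\le1-2\iota$. Put
$$l=20\gamma H(k),\qquad k^+=k+(l,l,l),\qquad T_n=e^{\sqrt{\log n}},\qquad\tilde h_\xi=h_\xi\mathbf 1\{h_\xi\le T_n\}.$$
We claim that every pair of type $k$ satisfies
$$n\int\tilde h_\xi\tilde h_{\xi'}\,p\le\chi_ne^{\gamma H(k)},\qquad n\int_{R_\xi(k^+)^c}\tilde h_\xi\tilde h_{\xi'}\,p\le\chi_n,\tag{A.4}$$
where $\chi_n$ is bounded, and $\chi_n\to0$ unless $d=4$ and $d_X\ne d_Y$.

Let $b=\min(2,a+\gamma/d)$. By (F3) and exponential decay, $F_X(w)^b\le C|w|^{-d_X-\gamma}$ for all $w$, and similarly for $F_Y$. Since $\tilde h_\xi\tilde h_{\xi'}\le T_n^{2-b}(h_\xi h_{\xi'})^{b/2}$, inequality (3) gives
$$n\tilde h_\xi\tilde h_{\xi'}p\le Cn\varepsilon_n^bT_n^{2-b}\,W,\qquad W=(|u||u'|)^{-(d_X+\gamma)/2}(|v||v'|)^{-(d_Y+\gamma)/2}.$$
We take $\chi_n$ to be a large constant times $n\varepsilon_n^bT_n^{2-b}$. It has the stated behaviour, because $b>a$ if $d\ge5$ and $b=2$ if $d=4$.

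Put $M(u)=|\Delta_2|+|\Delta_3||u|$. Outside $R_\xi(k^+)$, either $|u|<e^{1-l}|\Delta_1|$ or $|v|<e^{1-l}M(u)$. Hence
$$\mathbf 1_{R_\xi(k^+)^c}\le Ce^{-l/20}\big\{(|\Delta_1|/|u|)^{1/20}+(M(u)/|v|)^{1/20}\big\}.$$
As $l/20=\gamma H(k)$, both parts of (A.4) follow once we show, for $e_1,e_2\in\{0,1/20\}$, that
$$\iint W\,(|\Delta_1|/|u|)^{e_1}(M(u)/|v|)^{e_2}\,dv\,du\le C(|\Delta_1||\Delta_2|)^{-\gamma}.\tag{A.5}$$

The integral over $v$ converges at both poles and at infinity. By homogeneity it equals
$$CM(u)^{e_2}|\Delta_2+\Delta_3u|^{-\gamma-e_2}\le C|\Delta_2|^{-\gamma}Q(u)^{1/10},\qquad Q(u)=\frac{M(u)}{|\Delta_2+\Delta_3u|}\ge1.$$

The average of $Q^{1/2}$ over a ball $\{|u|\le r\}$ is bounded uniformly in $r$ and $\Delta$. Indeed, if $|\Delta_2|\ge2|\Delta_3|r$, then $Q\le3$ on the ball. Otherwise $Q(u)\le3r/|c+w^\top u|$, where $w$ is a leading unit right singular vector of $\Delta_3$ and $c$ is a real number. The square root of this bound has a bounded average, whatever the value of $c$.

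Split the integral over $u$ into the annuli $2^{j-1}|\Delta_1|<|u|\le2^j|\Delta_1|$, $j\in\mathbb Z$. On each, apply Hölder's inequality with exponent $5$ for $Q^{1/10}$ and exponent $5/4$ for the remaining factors. The pole at $u=\Delta_1$ stays integrable because $5(d_X+\gamma)/8<d_X$. The $j$th annulus contributes at most
$$C(|\Delta_1||\Delta_2|)^{-\gamma}\times\begin{cases}2^{j\{(d_X-\gamma)/2-e_1\}},&j\le0,\\2^{-j(\gamma+e_1)},&j>0.\end{cases}$$
Summing over $j$ proves (A.5).

**Step 4: the truncated second moment.** Fix $H_0>0$. Let $\mathcal E_\xi$ be the event that no point falls in $\{h_\xi>T_n\}$ and that
$$\Lambda[h_\xi\mathbf 1_{R_\xi(k^+)}]\le e^{(1-\iota)H(k)}\quad\text{for every type }k\text{ with }H(k)\ge H_0.$$
Under $P_\xi$, the expected number of points in $\{h_\xi>T_n\}$ is at most $CT_n^{-\lambda_0}I_{\lambda_0}$, which tends to $0$. By (A.2) and the choice of $\gamma$, $I_\lambda(R_\xi(k^+))\le(1-2\iota)H(k)+C_\xi$. Markov's inequality and (A.1) then give
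$$\limsup_nP_\xi(\mathcal E_\xi^c)\le e^{\lambda C_\xi}\sum_{H(k)\ge H_0}e^{-\lambda\iota H(k)}.$$

Let $\bar\Lambda_n$ and $Z_n$ be the averages over $\mathcal V$ of $\Lambda[h_\xi]$ and $\Lambda[h_\xi]\mathbf 1_{\mathcal E_\xi}$. By Fatou's lemma and bounded convergence,
$$\lim_{H_0\to\infty}\limsup_nE_0|\bar\Lambda_n-Z_n|=\lim_{H_0\to\infty}\limsup_n(1-E_0Z_n)=0.$$

Consider a pair of type $k$. On $\mathcal E_\xi\cap\mathcal E_{\xi'}$, the product $\Lambda[h_\xi]\Lambda[h_{\xi'}]$ is at most $\Lambda[\tilde h_\xi]\Lambda[\tilde h_{\xi'}]$. If $H(k)\ge H_0$, it is also at most
$$e^{(1-\iota)H(k)}\,\Lambda[\tilde h_\xi\mathbf 1_{R_\xi(k^+)^c}]\,\Lambda[\tilde h_{\xi'}].$$
Use the first bound when $H(k)<H_0$ and the second otherwise. By (A.1), (A.4) and the bound on the probability of each type,
$$E_0Z_n^2\le\exp(\chi_ne^{\gamma H_0})+Ce^{\chi_n}\sum_{H(k)\ge H_0}e^{-\iota H(k)}.$$

For fixed $H_0$, this is bounded in $n$. Any event $\mathcal A_n$ satisfies
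$$E_0(\bar\Lambda_n\mathbf 1_{\mathcal A_n})\le1-E_0Z_n+\{E_0Z_n^2\cdot P_0(\mathcal A_n)\}^{1/2}.$$
Letting $n\to\infty$ and then $H_0\to\infty$ proves contiguity. If $\chi_n\to0$, the same order of limits gives $E_0(Z_n-1)^2\to0$, and hence $E_0|\bar\Lambda_n-1|\to0$. ∎

### A.2. Proof of Proposition 2

**Step 1: the preliminary estimate.** The singular set is exactly the set of points near which $p_\theta$ has no $C^1$ version. Indeed, by (F3), at a generic point of any of its subspaces the density is unbounded or has a negative jump in its normal derivative. Components sharing that subspace contribute with the same sign.

The distribution therefore determines the sets $\{\mu_g\}$ and $\{\beta_g\}$. By compactness of $\Theta$ and the uniform Glivenko–Cantelli theorem, $\hat\theta$ estimates both sets consistently in Hausdorff distance, uniformly over $\Theta$.

We can thus choose $\zeta_n\to0$, with $\zeta_n\ge1/\log\log n$, so slowly that the following hold uniformly over $\Theta$. First, the event
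$$D(\theta,4\zeta_n)\subset\hat D\subset D(\theta,2\zeta_n)$$
has probability tending to one under $p_\theta$. Second, for large $n$, $1/p_\theta$ and the derivatives of $p_\theta$ up to order $m$ are bounded by $\log n$ on $D(\theta,\zeta_n)$. The event also has probability tending to one under (2), since $n_0\varepsilon_n\to0$. We condition on a preliminary sample for which it occurs.

**Step 2: level.** For a candidate retained in (4),
$$\sup|\bar h'|\le r_n:=Cn^{-1/2-c_*},$$
so all factors in (4) are positive for large $n$. The $w_n$-neighbourhood of $\hat D$ lies in $D(\theta,\zeta_n)$. Taylor's theorem gives
$$\int(h'-\bar h')p=\int h'(p-\mathcal K_n*p)=O(n^{-1/2}w_n^m\log n)=o(1/n),\tag{A.6}$$
uniformly in $\theta$ and the candidate. Thus the null expectation of $U_n$ is at most $1+o(1)$. By Markov's inequality, the level tends to $0$ uniformly.

**Step 3: candidates near the truth.** Write $\nu^\circ=\nu(S(k^\circ))>0$. With $\Delta$ as in (A.3), let $\mathcal C_n$ consist of the candidates for which:

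- $|\Delta_i|\le e^{-L(k_i^\circ+2\gamma)}$ for $i=1,2,3$;
- $\theta'$, the shapes and $\log\varepsilon'$ are within $n^{-\gamma}$ of their true values.

By Proposition 4, $\Pi(\mathcal C_n)\ge n^{-N\nu^\circ-C_0\gamma}$ for large $n$, where $C_0$ depends only on $d_X,d_Y,G$. All estimates below are uniform over $\mathcal C_n$.

Let $R'=\{z\in\hat D:(s',t')\in O\}$. On $R'$ we have $|u-u'|\le e^{-\gamma L}|u'|$, $|v-v'|\le3e^{-\gamma L}|v'|$ and $|z|\le\log\log n$. Therefore (F2) gives $h'/h\to1$ uniformly on $R'$.

For large $n$, each point of $R'$ has $s>\gamma/3$ or $t>\gamma/3$. Hence $\int_{R'}q\le Cn^{-\gamma/(3d)}$ by (F1), and
$$\int h'\,dz\le C\varepsilon_nn^{-\gamma/(3d)}\log n\le n^{-1/2-2c_*}.$$
Every candidate in $\mathcal C_n$ is therefore retained in (4).

Conversely, $R'$ eventually contains all points of $D(\theta,4\zeta_n)$ whose true scales lie in a given compact subset of $O$. Table 2 shows that $\nu(s+t\le\gamma)\le\gamma$. Proposition 3 now yields
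$$I_0(R')\ge\{\tau^aN(\nu^\circ-\gamma)-o(1)\}\log n.$$

**Step 4: power.** Let $Y=\log(1+h'-\bar h')$, evaluated at one observation from the alternative density $(1-\varepsilon_n+h)p$. Then
$$Y=\log(1+h')-\bar h'+O\big(r_n\min(h',1)+r_n^2\big).$$
We have $\int h'p\le2\varepsilon_n$ and $E\min(h',1)\le3\varepsilon_n$. By (A.6), $E\bar h'=\int h'p+o(1/n)$. It follows that
$$nEY=n\int_{R'}\{(1+h)\log(1+h')-h'\}\,p+O(1).$$

With $r=(1+h')/(1+h)$, the expression in braces equals $\varphi_0(h)-(1+h)(r-1-\log r)$. The subtracted term is $o(h^2/(1+h))$, and hence $o(\varphi_0(h))$, uniformly on $R'$. So $nEY=(1+o(1))I_0(R')+O(1)$. Moreover, $(1+x)\log^2(1+2x)\le C\varphi_{\lambda_0}(x)$, which gives
$$nEY^2\le CI_{\lambda_0}+Cnr_n^2=O(\log n).$$

Given $\tau>1$, take $\gamma$ so small that $\tau^aN(\nu^\circ-\gamma)\ge N\nu^\circ+(C_0+3)\gamma$. By Chebyshev's inequality, the product in (4) exceeds $n^{N\nu^\circ+(C_0+1)\gamma}$ with probability tending to one, uniformly over $\mathcal C_n$. By Fubini's theorem and Markov's inequality, with probability tending to one this holds on at least half of the prior mass of $\mathcal C_n$. On that event $U_n\ge n^\gamma/2$, and the test rejects.

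Finally, reject whenever one of the tests with $\gamma\in\{1/2,1/3,\dots,1/J_n\}$ does. Choose $J_n\to\infty$ so slowly that the sum of their maximal levels over $\Theta$ tends to $0$. The resulting test is consistent for every $\tau>1$. ∎

### A.3. Proof of Proposition 3

Put $b_0=1+\lambda_0<a$. Since $\varphi_\lambda''(x)=(1+\lambda)(1+x)^{\lambda-1}$, we have $\varphi_\lambda(x)\le(1+\lambda)x^2/2$, with asymptotic equality as $x\to0$. We also have $\varphi_\lambda(x)\le Cx^b$ for $b\in[b_0,2]$. By (3),
$$\varphi_\lambda(h)\,p\le C\{\varepsilon_nF_X(u)F_Y(v)\}^b,\qquad b_0\le b\le2.\tag{$*$}$$

For $d=4$, set $c_\lambda=1+\lambda$. For $d\ge5$, set $c_\lambda=\Phi_\lambda/\Phi$, where $\Phi_\lambda=\int_0^\infty\varphi_\lambda'(x)x^{-a}dx$. By dominated convergence, $\Phi_\lambda\to\Phi_0=\Phi$. For a $d$-variate pole with $d\ge5$, (1) gives $\int\varphi_\lambda(c\kappa)=\Phi_\lambda Bc^a$ for all $c>0$.

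When the dimensions differ, we assume $d_X>d_Y$. The other case follows by exchanging $u$ and $v$. This is legitimate because, by (E1), both $(0,v)$ and $(u,0)$ avoid the singular set of $p$ outside closed null sets of $v$ and $u$, respectively. Below, $\gamma>0$ is arbitrarily small.

**Case $d_X\ge5$, $d_X>d_Y$.** Substitute $u=\varepsilon_n^{1/(d-2)}w$, so that $du=\varepsilon_n^a\,dw$. For almost every $(w,v)$,
$$\varphi_\lambda(h)p\to\varphi_\lambda\!\left(\frac{\kappa_X(w)f_Y(v)}{p(0,v)}\right)p(0,v).$$
Choose $b_1\in(a,2]$ with $F_Y\in L^{b_1}$, which is possible since $d_Y<d$. By $(*)$, the integrand is dominated by the integrable function $C\min_{b\in\{b_0,b_1\}}\{|w|^{2-d}F_Y(v)\}^b$. The convergence therefore holds in $L^1$, and
$$I_\lambda\sim n\varepsilon_n^a\Phi_\lambda A\sim c_\lambda\tau^aN\log n.$$
For fixed nonzero $w$ and $v$, the scales tend to $(1,0)$, which identifies the limit measure.

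**Case $d_X=4>d_Y$.** Here $F_Y\in L^2$, so $\int f_Y(v)^2/p(u,v)\,dv$ is continuous at $u=0$. By (1) and (3),
$$\int_{|u|\ge e^{-j}}q^2/p=(4A+o(1))\,j\qquad(j\to\infty).\tag{A.7}$$
Thus $\{s\le1\}$ contributes at most $(c_\lambda\tau^2N+o(1))\log n$. By $(*)$ with $b=b_0$, the region $\{s>1\}$ contributes at most $Cn\varepsilon_n^{b_0}n^{-(1-b_0/2)}=O(1)$.

Restrict $v$ to a compact set that avoids $0$ and the exceptional null set, and restrict $s$ to an interval of length $\ell$ in $[\gamma,1-\gamma]$. There $h\to0$ and $t\to0$ uniformly. The contribution is asymptotic to $c_\lambda\tau^2N\ell\log n$ times the fraction of the integral defining $A$ that comes from the compact set. This fraction can be made arbitrarily close to one. Together with the bound on the total mass, this proves weak convergence.

**Case $d_X=d_Y\ge5$.** Using $(*)$ with $b\in\{b_0,2\}$ and $F_Y(v)\le C|v|^{2-d}$, we obtain
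$$\int\varphi_\lambda(h)p\,dv\le C\{\varepsilon_nF_X(u)\}^a.$$
Since $n\varepsilon_n^a=O(1)$, the regions $\{s\le\gamma\}$ and $\{|s-1|\le\gamma\}$ contribute $O(1+\gamma\log n)$. By $(*)$ with $b=b_0$, the region $\{s>1+\gamma\}$ contributes at most $n^{-\gamma(1-b_0/a)+o(1)}$.

For $s\in[\gamma,1-\gamma]$, both $u$ and $\varepsilon_nf_X(u)$ tend to $0$ uniformly. Substitute $v=\{\varepsilon_nf_X(u)\}^{1/(d-2)}w$ and apply dominated convergence along any sequence of such $u$. This gives, uniformly,
$$\int\varphi_\lambda(h)p\,dv\sim\Phi_\lambda B_Y\{\varepsilon_nf_X(u)\}^ap(0,0)^{1-a},$$
and all but a vanishing fraction of the integral comes from $t=1-s+o(1)$. By (1), an $s$-interval of length $\ell$ contributes asymptotically $n\varepsilon_n^a\Phi_\lambda A\ell\log n\sim c_\lambda\tau^aN\ell\log n$. Now let $\gamma\downarrow0$.

**Case $d_X=d_Y=4$.** On $\{s,t\ge\gamma,\ s+t\le1-\gamma\}$, the quantities $u$, $v$ and $h$ tend to $0$ uniformly. Hence
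$$\varphi_\lambda(h)p\sim\frac{c_\lambda\varepsilon_n^2\,\kappa_X(u)^2\kappa_Y(v)^2}{2p(0,0)}.$$
By (1), the information per unit area of the $(s,t)$-plane is asymptotic to
$$\tfrac12c_\lambda n\varepsilon_n^2A\log^2n\sim2c_\lambda\tau^2N\log n.$$
This agrees with the density $2$ of $\nu$.

It remains to bound the other regions. For $b\in\{b_0,2\}$, the image of $F_X(u)^b\,du$ under $u\mapsto s_+=\max(s,0)$ has a bounded atom at $0$ and density at most $Cn^{-s(1-b/2)}\log n$ on $(0,\infty)$. The same holds for $F_Y$ and $t_+$. By $(*)$ with $b=2$, the rest of $\{s_++t_+\le1+\gamma\}$ contributes $O(1+\gamma\log n)$. By $(*)$ with $b=b_0$, the region $\{s_++t_+>1+\gamma\}$ contributes at most $n^{-\gamma(1-b_0/2)+o(1)}$. Again let $\gamma\downarrow0$.

In each case, all but an arbitrarily small fraction of the limiting mass came from a fixed compact set disjoint from the singular set of $p$. Such a set eventually lies in $D(\theta,\zeta_n)$, which proves the last assertion. ∎

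### A.4. Proof of Proposition 4

We may assume $\nu(S(k))>0$.

**Case $d_X>d_Y$.** We have $\nu(S(k))\le k_1\le H(k)/d$, with equality at $(1,0,0)$.

**Case $d_X<d_Y$.** We have $\nu(S(k))\le\min(k_2,k_3)$ and $H(k)/d\ge k_2+d_Xk_3$. This gives the inequality, with equality at $(0,1,1)$.

**Case $d_X=d_Y\ge5$.** Here $\nu(S(k))$ is the length of
$$\{s\in[0,1]:\ s\le k_1,\ s\ge1-k_2,\ s\ge(1-k_3)/2\}.$$
It is at most $k_1+k_2-1$ and at most $(1+k_3)/2$. Adding the first bound to twice the second gives $3\nu(S(k))\le k_1+k_2+k_3\le H(k)/d$. Equality holds at $(1,\frac12,0)$.

**Case $d_X=d_Y=4$.** Here $H(k)/d=k_1+k_2+4k_3$. The strip $\{0<t-s\le k_3\}$ has $\nu$-measure at most $k_3$, and $N<4$, so it suffices to treat $k_3=0$. Without changing $\nu(S(k))$, we may then decrease $k$ until $k_1\le1$ and $k_2\le\min(k_1,\frac12)$.

If $k_1+k_2\le1$, then $\nu(S(k))=2k_1k_2-k_2^2$ is homogeneous of degree two. Scaling up until $k_1+k_2=1$ only makes the inequality harder. We may thus assume $k_1+k_2\ge1$.

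Put $x=1-k_1$ and $y=\frac12-k_2$. The constraints remove two disjoint corners from the triangle $\{0\le t\le s,\ s+t\le1\}$, so $\nu(S(k))=\frac12-x^2-2y^2$. Consequently,
$$N\nu(S(k))-\frac{H(k)}d=\frac{N-3}2+(x-Nx^2)+(y-2Ny^2)\le\frac{N-3}2+\frac3{8N}=\frac{4N^2-12N+3}{8N}.$$
The right-hand side vanishes for $N=(3+\sqrt6)/2$. Equality holds at $x=1/(2N)$ and $y=1/(4N)$, which satisfy the constraints. ∎
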